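# Adaptive Detection of Exponentially Many Weak Signals in Smooth Dependent Noise: Capacity and a Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many known signals of small, fixed amplitude $\theta$ can be told apart in additive stationary ergodic noise, under peak and average power constraints of fixed ratio. Let $\kappa$ be the maximal efficacy per sample. With a suitable transmitted pulse, a kernel detector that uses no training and no knowledge of the noise is reliable, for small $\theta$, at any rate $c\theta^2$ with $c<\kappa/2$. We prove that the capacity is $\kappa\theta^2/2+o(\theta^2)$ under two further conditions. The first is smoothness: the noise is conditionally independent given a hidden state, with finite mean Fisher information, or its densities are mixtures of densities with uniformly Lipschitz logarithmic gradients. The second is that, given the last $k$ samples, the earlier past carries $o(1/k)$ information about the next one. This rate is sharp. We construct smooth ergodic noise with memory $O(1/k)$ whose capacity exceeds the formula by any prescribed factor at all small amplitudes.**

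***Index Terms*—Adaptive detection, capacity, dependent noise, efficacy, Fisher information, kernel estimate, weak signals.**

## I. Introduction

One of $M$ known signals of length $t$ and amplitude $\theta$ is received in additive noise of unknown distribution. We want to know how large $M$ can be, and whether ignorance of the noise costs the receiver anything.

For independent noise, the weak signal theory fixes $M$ and takes $\theta$ proportional to $t^{-1/2}$. The limiting error probability is then a function of the efficacy [2]. Gustafsson, Hössjer, and Öberg [1] showed that a detector based on a kernel density estimate approaches the best such limit. They also pointed out that real amplitudes do not shrink with $t$. If $\theta$ is held fixed, $M$ can grow exponentially, and its best growth rate is the capacity $C(\theta)$.

Impulsive noise, which motivates [1], often comes in bursts [11], so we drop independence as well. The question is whether efficacy still decides what is possible, that is, whether

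$$C(\theta)=\tfrac12\kappa\theta^2+o(\theta^2),\tag{1.1}$$

where $\kappa$ is the best efficacy per sample over all admissible pulses and all nonlinearities with memory.

For memoryless channels, (1.1) is due to Ibragimov and Khas'minskii [3]. Prelov and van der Meulen [4] treated a fixed number of dimensions. Pinsker, Prelov, and van der Meulen [5] found the weak-signal information rate of a fixed input process in linearly filtered independent noise. Kostal [6] approximated the information in channels with memory by means of the Fisher information matrix, and (1.1) is what such an approximation suggests. Zschetzsche *et al.* [7] recently used neural networks, trained on noise, to maximize an efficacy criterion for testing the presence of a weak signal.

The difficulty is the order of limits. Fisher information describes $\theta\to0$ at a fixed length, whereas capacity lets $t\to\infty$ first. We find how much memory this exchange can tolerate. Let $\delta_k$ be the information that the remote past carries about the next noise sample, given the last $k$ samples.

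1. For every stationary ergodic noise, (1.1) holds as a lower bound. A kernel detector that knows nothing about the noise approaches it (Theorem 3.1).
2. Under either smoothness condition of Section II, (1.1) holds with equality if $\delta_k=o(1/k)$ (Theorem 4.3). This includes finite-state hidden Markov models of bursty noise.
3. There is smooth ergodic noise with $\delta_k=O(1/k)$ for which (1.1) is wrong by any prescribed factor (Theorem 5.1).

To our knowledge, neither the general converse nor the threshold has appeared before. All results concern the first-order term and transmission without feedback.

The logistic kernel and the boundedness of its score estimates come from [1]. The converse rests on a dimension-free expansion of relative entropy, which is related to the preservation of local asymptotic normality under loss of information [9]. The counterexample uses the fact that large, rare inputs can be more efficient than Fisher information predicts [8]. We arrange for signals of vanishing amplitude to act as such inputs.

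Section II defines the problem, Section III the detector, and Section IV gives the converse. Section V contains the counterexample. Proofs are in the Appendices.

## II. Detection Problem

### A. Model and Capacity

Let $N=(N_j)_{j\in\mathbb Z}$ be a real stationary ergodic process, and write $N_a^b=(N_a,\dots,N_b)$. We observe

$$\boldsymbol X=\theta\boldsymbol s_W+N_1^t,$$

where $W$ is uniform on $\{1,\dots,M\}$ and independent of $N$. For a fixed $\beta\in(0,1]$, the signals satisfy

$$\boldsymbol s_w\in[-1,1]^t,\qquad \|\boldsymbol s_w\|^2\le\beta t.\tag{2.1}$$

Let $P_t(\phi)$ be the error probability of a detector $\phi$. The capacity $C_\beta(\theta)$ is the supremum of the rates $R$ for which there are signal sets with $M\ge e^{Rt}$ and detectors with $P_t(\phi)\to0$. In this definition, both may depend on the law of $N$.

Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $D(\cdot\|\cdot)$ is relative entropy. Their standard properties can be found in [13]. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

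### B. Efficacy and Fisher Spectrum

A *test function* is a bounded, continuously differentiable function with bounded gradient. For a pulse $v\in\mathbb R^m$, let $\partial_v$ be the derivative along $v$. The maximal efficacy of $v$ is

$$\mathcal E_m(v)=\sup_\psi\frac{(E\,\partial_v\psi(N_1^m))^2}{E\,\psi(N_1^m)^2}=\sup_\psi E\,(2\partial_v\psi-\psi^2)(N_1^m),\tag{2.2}$$

where $\psi$ ranges over test functions and $0/0=0$. This is Huber's variational form of Fisher information [10]. Put

$$\kappa(\beta)=\sup\Big\{\frac{\mathcal E_m(v)}m:\ m\ge1,\ v\in[-1,1]^m,\ \|v\|^2\le\beta m\Big\}.\tag{2.3}$$

This defines $\kappa(\beta)\in(0,\infty]$ for all $\beta>0$. Rescaling $v$ shows that $\kappa(\beta')\le(\beta'/\beta)\kappa(\beta)$ for $\beta'\ge\beta$.

Call a square-integrable random variable $\Delta$ a *score* for $v$ if $E\,\partial_v\psi(N_1^m)=E\,\Delta\psi(N_1^m)$ for all test functions. Since these functions are dense in $L^2$, any score satisfies

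$$\mathcal E_m(v)=\|E(\Delta\mid N_1^m)\|_2^2.\tag{2.4}$$

We call the noise *smooth* if at least one of the following holds.

**ia)** There is a stationary state process $U$, with values in a standard Borel space, given which the $N_j$ are independent with absolutely continuous densities $f_{U_j}$. Moreover, $E\,\mathcal I(f_{U_0})<\infty$, where $\mathcal I(f)=\int(f')^2/f$.

**ib)** There is a $\Lambda<\infty$ such that, for every $m$, the law of $N_1^m$ is a mixture of densities $e^{-H}$ with $\Lambda$-Lipschitz $\nabla H$.

Condition ia) covers arbitrary stationary interference added to an independent i.i.d. sequence with finite Fisher information. Our memory condition is

**ii)** $\delta_k:=I(N_0;N_{-\infty}^{-k-1}\mid N_{-k}^{-1})=o(1/k)$.

By the chain rule, $\delta_k$ is nonincreasing and $\sum_{k\ge0}\delta_k=I(N_{-\infty}^{-1};N_0^\infty)$. Hence ii) holds whenever past and future share finite information. Under ia), it suffices that $I(U_{-\infty}^{-1};U_0^\infty)<\infty$. For instance, $U$ may be any countable Markov chain whose stationary law has finite entropy, however slowly it mixes.

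*Proposition 2.1:* Assume ia) or ib). There is a stationary sequence $(\xi_j)$ of square-integrable functions of $N$ such that $E\,\partial_jF=E\,\xi_jF$ for every test function $F$ of finitely many samples. It has a bounded spectral density $J$, and (2.3) is unchanged if $\mathcal E_m(v)$ is replaced by

$$\Big\|\sum_jv_j\xi_j\Big\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_jv_je^{\mathrm ij\omega}\Big|^2J(\omega)\,d\omega .$$

We have $\kappa(\beta)\le\beta\operatorname{ess\,sup}J$, with equality for $\beta\le1/2$. Finally, if $v_1,\dots,v_n\in[-1,1]^m$ and $\sum_\ell\|v_\ell\|^2\le\beta'nm$, then

$$\sum_{\ell=1}^n\mathcal E_m(v_\ell)\le nm\,\kappa(\beta').\tag{2.5}$$

We call $J$ the *Fisher spectrum*. When $\beta=1$, convexity reduces (2.3) to pulses with entries $\pm1$.

*Example 1 (Bursty Impulsive Noise):* Let $N_j=\sigma(U_j)Z_j$, where $U$ is a stationary irreducible finite Markov chain, $\sigma>0$, and $Z$ is independent standard white Gaussian noise. This includes the Markov–Middleton model [11]. Conditions ia) and ii) hold, and $\xi_j=N_jE(\sigma(U_j)^{-2}\mid N)$. Changing the sign of $N_j$ preserves the law of the noise and changes the sign of $\xi_j$ only. Thus $J$ is constant and $\kappa(\beta)=\beta E\xi_0^2$.

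*Example 2 (Autoregressive Noise):* Let $N$ be a stable causal solution of $\sum_{l=0}^ra_lN_{j-l}=Z_j$, with $a_0=1$. Suppose that the i.i.d. innovations have a positive density $f$ with $(\log f)''$ bounded. Conditioning on the preceding $r$ samples gives ib), and $\delta_k=0$ for $k\ge r$. Here $J(\omega)=\mathcal I(f)\,|\sum_la_le^{\mathrm il\omega}|^2$.

## III. Adaptive Detector

Fix a nonzero pulse $v\in[-1,1]^m$ with $\|v\|^2\le\beta m$. Let block $\ell$ consist of the $m$ positions following $(\ell-1)m+\lfloor\sqrt\ell\rfloor$, and let $n\sim t/m$ be the number of blocks that fit in $\{1,\dots,t\}$. The occasional gaps keep the blocks from locking to a periodicity of the noise.

Signal $w$ equals $\varepsilon_{w\ell}v$ on block $\ell$ and vanishes elsewhere. The $\varepsilon_{w\ell}$ are independent uniform signs, known to the receiver. These signals satisfy (2.1).

Let $K(y)=e^{-y}/(1+e^{-y})^2$ and $K_h(y)=\prod_{j=1}^mh^{-1}K(y_j/h)$, with $h=\theta^{1/4}$. From the received blocks $\boldsymbol X^1,\dots,\boldsymbol X^n$, compute

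$$\hat f=\frac1n\sum_{\ell=1}^nK_h(\cdot-\boldsymbol X^\ell),\qquad \hat\psi=K_h*(-\partial_v\log\hat f),$$

and decide

$$\hat\phi=\arg\max_w\sum_{\ell=1}^n\varepsilon_{w\ell}\,\hat\psi(\boldsymbol X^\ell).$$

No training sequence or preliminary decision is used. The second convolution removes the need for any regularity of the noise.

*Theorem 3.1:* Let $N$ be any stationary ergodic noise. There are numbers $R(\theta)$ with

$$\liminf_{\theta\to0}\frac{R(\theta)}{\theta^2}\ge\frac{\mathcal E_m(v)}{2m}$$

and the following property. If $\theta$ is fixed, $0<R<R(\theta)$, and $M=\lceil e^{Rt}\rceil$, then $P_t(\hat\phi)$, averaged over the signs, tends to zero. In particular,

$$\liminf_{\theta\to0}C_\beta(\theta)/\theta^2\ge\kappa(\beta)/2,$$

whether $\kappa(\beta)$ is finite or infinite.

A good choice of pulse and rate generally depends on the noise. Once they are given, the detector does not.

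## IV. Optimality of the Adaptive Detector

### A. Blocks of Small Energy

Let $P_x$ be the law of $x+N_1^m$. The following expansion allows the dimension to grow, provided that the total signal energy tends to zero.

*Lemma 4.1:* Assume ia) or ib). Let $m=m(\theta)\ge1$ satisfy $m\theta^2\to0$ as $\theta\to0$. There are probability measures $Q=Q_\theta$ on $\mathbb R^m$ such that, uniformly in $x\in[-\theta,\theta]^m$,

$$D(P_x\|Q)\le\tfrac12\mathcal E_m(x)+o(m\theta^2).$$

Under ia) we cannot always take $Q=P_0$, since $D(P_x\|P_0)$ may be infinite.

### B. Capacity

To pass from blocks to long signals, extend every signal by zero, so that $X_j$ is defined for all $j$.

*Lemma 4.2:* Let $\mathcal P,\mathcal A,\mathcal B$ be consecutive finite intervals, in this order, with $|\mathcal A|=k$. The interval $\mathcal P$ may be empty. Then

$$I(W;X_{\mathcal B}\mid X_{\mathcal P},X_{\mathcal A})\le I(W;X_{\mathcal A\cup\mathcal B})+|\mathcal B|\,\delta_k.$$

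Lemma 4.1 permits any block length $o(\theta^{-2})$, and Lemma 4.2 costs $\delta_k$ per sample. Condition ii) makes this cost $o(\theta^2)$ at a permitted length.

*Theorem 4.3:* Let the noise be stationary and ergodic. Assume ia) or ib), and ii). Then, for each $\beta\in(0,1]$,

$$\lim_{\theta\to0}\frac{C_\beta(\theta)}{\theta^2}=\frac{\kappa(\beta)}2.$$

Together with Proposition 2.1 and Theorem 3.1, this gives:

*Corollary 4.4:* Under the assumptions of Theorem 4.3, for every $\epsilon\in(0,1)$ there is a pulse with which $\hat\phi$ is reliable at rate $(1-\epsilon)C_\beta(\theta)$ for all small $\theta$. If $\beta\le1/2$, the energy per bit at capacity satisfies

$$\frac{\beta\theta^2\log2}{C_\beta(\theta)}\longrightarrow\frac{2\log2}{\operatorname{ess\,sup}J}.$$

## V. Sharpness of the Memory Condition

Condition ii) is not necessary for every individual noise. For Gaussian noise with spectral density bounded away from zero, $D(P_x\|P_0)=\mathcal E_m(x)/2$ exactly, and the converse needs no blocking. As a condition on the size of $\delta_k$, however, ii) is sharp.

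*Theorem 5.1:* For every $\Gamma<\infty$ there is a stationary ergodic noise satisfying ib), with $J\le2$ and $\delta_k=O(1/k)$, such that

$$\liminf_{\theta\to0}\frac{C_\beta(\theta)}{\theta^2}\ge\Gamma\beta\ge\Gamma\,\frac{\kappa(\beta)}2\qquad\text{for all }\beta\in(0,1].$$

The noise is obtained from white Gaussian noise by penalizing large outputs of a bank of narrowband filters at every dyadic time scale. The penalty is rarely active, so it adds little Fisher information. It does make very large filter outputs far less likely. A long sinusoid of small amplitude produces such an output, and can therefore be identified among many more alternatives than its efficacy suggests.

## Appendix I: Proofs from Sections II and III

### Proof of Proposition 2.1

We first find scores with $E\Delta^2\le c\|v\|^2$, where $c$ does not depend on $m$. Under ia), take

$$\Delta=\sum_jv_j\psi_{U_j}(N_j),\qquad \psi_u=-f_u'/f_u,$$

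with $\psi_u=0$ where $f_u=0$. The terms are conditionally independent and centered, so $c=E\,\mathcal I(f_{U_0})$ works.

Under ib), let $H$ index the random mixture component. Put $\Delta=\partial_vH(N_1^m)$ and $\ell_u=H(N_1^m)-H(N_1^m-uv)$. Then

$$E\,\psi(N_1^m+uv)=E\,e^{\ell_u}\psi(N_1^m).$$

Taylor's formula, and this identity with $\psi=1$, give

$$|\ell_u-u\Delta|\le\tfrac12\Lambda u^2\|v\|^2,\qquad Ee^{u\Delta}\le e^{\Lambda u^2\|v\|^2/2}\qquad(u\in\mathbb R).\tag{A1}$$

We may therefore differentiate at $u=0$. This shows that $\Delta$ is a score and that $c=\Lambda$ works.

By (2.4), $\mathcal E_m(v)\le c\|v\|^2$. Thus $F\mapsto E\,\partial_0F$ is bounded in the $L^2$ norm, and the Riesz theorem gives $\xi_0$. Its shifts are the $\xi_j$. With $\xi_v=\sum_jv_j\xi_j$,

$$\mathcal E_m(v)=\|E(\xi_v\mid N_1^m)\|_2^2\le\|\xi_v\|_2^2.\tag{A2}$$

Padding $v$ with zeros on both sides and using martingale convergence gives $\|\xi_v\|_2^2\le c\|v\|^2$. Hence the spectral measure of $(\xi_j)$ has a density $J\le c$.

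Concatenate $v_1,\dots,v_n$ with independent random signs, and let $\xi^{(\ell)}$ be $\xi_{v_\ell}$ shifted to block $\ell$. By (A2), the mean of $\mathcal E_{nm}$ over the signs is

$$\sum_\ell\|E(\xi^{(\ell)}\mid N_1^{nm})\|_2^2.$$

This sum is at most $nm\kappa(\beta')$, and its $\ell$th term is at least $\mathcal E_m(v_\ell)$. That proves (2.5). If all $v_\ell$ equal $v$, martingale convergence shows that the sum is $n(\|\xi_v\|_2^2-o(1))$. So $\|\xi_v\|_2^2\le m\kappa(\beta)$ for every $v$ allowed in (2.3). With (A2), this proves the spectral form of (2.3), and Parseval's identity gives $\kappa(\beta)\le\beta\operatorname{ess\,sup}J$.

For $\beta\le1/2$, take $v_j=\sqrt{2\beta}\cos(\omega j+\alpha)$ with $0<\omega<\pi$. Then $\|v\|^2=\beta m+O(1)$ uniformly in $\alpha$, so $v$ is admissible after multiplication by $1-O(1/m)$. The mean of $\|\xi_v\|_2^2/m$ over $\alpha$ is $\beta$ times the Fejér mean of the even function $J$ at $\omega$. This tends to $\beta J(\omega)$ for almost every $\omega$. □

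### Proof of Theorem 3.1

For a probability measure $\nu$ on $\mathbb R^m$, put

$$q_\nu=K_h*\nu,\qquad \chi_\nu=-\partial_v\log q_\nu,\qquad \psi_\nu=K_h*\chi_\nu.$$

Each derivative of $K$ is bounded by a multiple of $K$. Hence the derivatives of order $r=0,1,2$ of $\chi_\nu$ and $\psi_\nu$ are bounded by $ch^{-r-1}$, with $c$ depending only on $m$. If $\nu_n\to\nu$ weakly and $h$ is fixed, then $\chi_{\nu_n}\to\chi_\nu$ pointwise. It follows that $\psi_{\nu_n}\to\psi_\nu$ boundedly and locally uniformly.

Fix $\theta$, and assume by symmetry that $W=1$. Let $N^\ell$ be the noise in block $\ell$, and let $\varepsilon$ be a uniform sign independent of $N$. We claim that the empirical law of $(\varepsilon_{1\ell},N^\ell)$ converges weakly, in probability, to the law of $(\varepsilon,N_1^m)$.

Let $F$ be bounded and continuous. Chebyshev's inequality gives $n^{-1}\sum_\ell\varepsilon_{1\ell}F(N^\ell)\to0$. Next, let $T$ be the shift, and let $\bar F$ be the conditional expectation of $F(N_1^m)$ given the $T^m$-invariant events. The indices with $\lfloor\sqrt\ell\rfloor=r$ form a run of $2r+1$ adjacent blocks. By the mean ergodic theorem and stationarity, the average of $F(N^\ell)$ over this run differs from $\bar F\circ T^r$ by $o(1)$ in $L^2$ as $r\to\infty$. Each residue of $r$ modulo $m$ accounts for an asymptotic fraction $1/m$ of the indices. Finally, $m^{-1}\sum_{r=0}^{m-1}\bar F\circ T^r$ is $T$-invariant and therefore equals $EF(N_1^m)$. This proves the claim.

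Let $\nu$ be the law of $Y=N_1^m+\theta\varepsilon v$, and drop the subscript $\nu$. By the claim and the continuity of $\nu\mapsto\psi_\nu$,

$$\frac1n\sum_\ell\varepsilon_{1\ell}\hat\psi(\boldsymbol X^\ell)\xrightarrow{p}b:=E\,\varepsilon\psi(Y),\qquad \frac1n\sum_\ell\hat\psi(\boldsymbol X^\ell)^2\xrightarrow{p}E\,\psi(Y)^2.$$

Put $A=\int\chi^2q>0$. Jensen's inequality, the symmetry of $K_h$, and integration by parts give

$$E\,\psi(Y)^2\le A,\qquad E\,\partial_v\psi(Y)=\int(\partial_v\chi)\,q=A.$$

The signs of any other signal are independent of $\boldsymbol X$. Let $0<\epsilon<b$. On the event $\sum_\ell\hat\psi(\boldsymbol X^\ell)^2\le n(A+\epsilon)$, Hoeffding's inequality bounds the conditional probability that its correlation reaches $n(b-\epsilon)$ by

$$\exp\Big(-\frac{n(b-\epsilon)^2}{2(A+\epsilon)}\Big).$$

The union bound shows that we may take $R(\theta)=\max(b,0)^2/(2mA)$.

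Now let $\theta\to0$. The bound on second derivatives gives

$$b=\frac12\int_{-\theta}^{\theta}E\,\partial_v\psi(N_1^m+uv)\,du=\theta\big(A+O(\theta h^{-3})\big).$$

Therefore

$$2mR(\theta)\ge2\theta b-\theta^2A=\theta^2\big(A+O(\theta^{1/4})\big).$$

For any test function $g$,

$$A\ge\int(2g\chi-g^2)\,q=\int(2\partial_vg-g^2)\,q.$$

Since $q$ converges weakly to the law of $N_1^m$, (2.2) yields $\liminf A\ge\mathcal E_m(v)$. Some fixed choice of signs does at least as well as the average, so the bound on capacity follows by taking the supremum over $v$. □

## Appendix II: Proofs from Section IV

### Proof of Lemma 4.1 Under ib)

Write $\eta=m\theta^2$, so that $\|x\|^2\le\eta$. Use (A1) with $v=x$. It bounds every fixed $L^p$ norm of $\Delta$ and $\ell_1$ by $O(\sqrt\eta)$, and that of $e^{|\ell_1|}$ by $O(1)$. Since $|e^z-1-z|\le z^2e^{|z|}$, we obtain $\|e^{\ell_1}-1-\Delta\|_3=O(\eta)$.

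Take $Q=P_0$. The likelihood ratio $L=dP_x/dP_0$ equals $E(e^{\ell_1}\mid N_1^m)$. Conditional expectation is a contraction, so (2.4) gives

$$E(L-1)^2=\mathcal E_m(x)+O(\eta^{3/2}),\qquad E|L-1|^3=O(\eta^{3/2}).$$

Now take expectations in $L\log L\le(L-1)+\frac12(L-1)^2+|L-1|^3$. □

### Proof of Lemma 4.1 Under ia)

Again write $\eta=m\theta^2$. We compute the divergence with the state revealed, and then subtract the part that is lost when the state is hidden. All estimates are uniform in $x$.

*Step 1: A reference measure.* Consider one density $f$ with $\mathcal I(f)<\infty$. Then $r=\sqrt f$ is locally absolutely continuous, $\int(r')^2=\mathcal I(f)/4$, and $r'=0$ almost everywhere on $\{r=0\}$. Put

$$w(y)=\int_{y-\theta}^{y+\theta}|r'|,\qquad f^*=f+w^21_{\{w>r\}},\qquad d=\int_{\{w>r\}}w^2.$$

We have $\int w^2\le\theta^2\mathcal I(f)$. Also $w/\theta\to2|r'|$ in $L^2(\mathbb R)$ and $w\to0$ pointwise. Hence $d\le\theta^2\mathcal I(f)$ and $d=o(\theta^2)$.

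For $|a|\le\theta$, let $r_a=r(\cdot-a)$. Then $|r_a-r|\le w$, so $r_a\le2\sqrt{f^*}$. Define

$$\rho(z)=\frac{z^2\log z^2-z^2+1}{(z-1)^2},$$

which extends continuously to $[0,2]$, with $\rho(1)=2$. Since $\log(1+d)\le d$,

$$D\Big(r_a^2\,\Big\|\,\frac{f^*}{1+d}\Big)\le\int\big(r_a-\sqrt{f^*}\big)^2\rho\big(r_a/\sqrt{f^*}\big).\tag{A3}$$

The right side is at most an absolute constant times $\theta^2\mathcal I(f)$. Uniformly in $|a|\le\theta$, we have $r_a-\sqrt{f^*}=-ar'+o(\theta)$ in $L^2(\mathbb R)$, and the factor $\rho$ tends to $2$ at each point where $r>0$. Thus (A3) is at most $a^2\mathcal I(f)/2+o(\theta^2)$.

Apply this construction to each $f_u$. Let $\tilde Q$ be the joint law in which $U_1^m$ has its given distribution and the observations are conditionally independent, with densities $f^*_{U_j}/(1+d_{U_j})$. Let $Q$ be the marginal law of the observations. Let $\tilde P_x$ be the law of $(U_1^m,x+N_1^m)$, and put $\Delta=\sum_jx_j\psi_{U_j}(N_j)$.

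Write $|\cdot|_1$ for the total variation norm. Summing over coordinates and using dominated convergence in $U_0$, we get

$$D(\tilde P_x\|\tilde Q)\le\tfrac12\|\Delta\|_2^2+o(\eta),\qquad|\tilde Q-\tilde P_0|_1\le2mE\,d_{U_0}=o(\eta).\tag{A4}$$

Pinsker's inequality then gives $|\tilde P_x-\tilde Q|_1=O(\sqrt\eta)$. From now on, we regard $\Delta$ as a function of states and observations. Unmarked expectations and norms refer to $\tilde P_0$.

*Step 2: Linearization.* We show that

$$|\tilde P_x-(1+\Delta)\tilde P_0|_1=o(\sqrt\eta).\tag{A5}$$

Fix $\epsilon>0$. Choose a bounded function $g(u,y)$, uniformly Lipschitz in $y$, with $\|g(U_0,N_0)-\psi_{U_0}(N_0)\|_2\le\epsilon$. By subtracting its conditional mean, we may assume that $E(g(U_0,N_0)\mid U_0)=0$. Put $G=\sum_jx_jg(U_j,N_j)$.

For $0\le s\le1$, let $T_s$ translate a function of the observations by $sx$. Conditional independence and the Lipschitz bound give

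$$\|\Delta-G\|_2\le\epsilon\sqrt\eta,\qquad\|G\|_4=O(\sqrt\eta),\qquad\sup|T_sG-G|=O(\eta),$$

with constants that may depend on $g$.

Let $p$ be the conditional density of $N_1^m$. We integrate against Lebesgue measure and the law of the states, and write $|\cdot|_1$ and $|\cdot|_2$ for the corresponding norms. Since $\partial_xp=-\Delta p$,

$$T_1p-p=\int_0^1T_s(\Delta p)\,ds,\qquad|T_s\sqrt p-\sqrt p|_2\le\tfrac12\|\Delta\|_2=O(\sqrt\eta).$$

By the Cauchy–Schwarz inequality,

$$|T_s(Gp)-Gp|_1\le\sup|T_sG-G|+|T_s\sqrt p-\sqrt p|_2\,\big|G(T_s\sqrt p+\sqrt p)\big|_2=O(\eta).$$

Hence $|T_s(\Delta p)-\Delta p|_1\le2\epsilon\sqrt\eta+O(\eta)$. Integrating over $s$ proves (A5), since $\epsilon$ is arbitrary.

Let $\Delta_c$ be $\Delta$ clipped to $[-c\sqrt\eta,c\sqrt\eta]$. The amount removed by clipping is a 1-Lipschitz function. Thus, for a sufficiently large fixed $c$,

$$\|\Delta-\Delta_c\|_2\le\epsilon\sqrt\eta+\frac{\|G\|_4^2}{c\sqrt\eta}\le2\epsilon\sqrt\eta.\tag{A6}$$

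*Step 3: Hiding the state.* Let $y$ denote the observations. Put $\gamma=E_{\tilde Q}(\Delta_c\mid y)$ and $F=\Delta_c-\gamma$. Both are bounded by $2c\sqrt\eta$. Use the chain rule, and apply the inequality $D(P\|P')\ge E_PF-\log E_{P'}e^F$ to the conditional laws of the states. This gives

$$D(P_x\|Q)\le D(\tilde P_x\|\tilde Q)-E_{\tilde P_x}F+E_{P_x}\log E_{\tilde Q}(e^F\mid y).$$

Since $E_{\tilde Q}(F\mid y)=0$, the logarithm is at most $\frac12E_{\tilde Q}(F^2\mid y)+O(\eta^{3/2})$. The total variation bounds of Step 1 then bound the last term by $\frac12EF^2+o(\eta)$. By (A4) and (A5), $E_{\tilde P_x}F=E\,F\Delta+o(\eta)$. Consequently,

$$D(P_x\|Q)\le\tfrac12\|\Delta-F\|_2^2+o(\eta).$$

Replacing $\tilde P_0$ by $\tilde Q$ and back gives $E\gamma^2=E\,\gamma\Delta_c+o(\eta)$. As $\gamma$ is a function of $y$, it follows that

$$\|\gamma\|_2\le\|E(\Delta_c\mid y)\|_2+o(\sqrt\eta).$$

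Now $\Delta-F=(\Delta-\Delta_c)+\gamma$. By (2.4) and (A6),

$$\|\Delta-F\|_2\le\mathcal E_m(x)^{1/2}+4\epsilon\sqrt\eta+o(\sqrt\eta).$$

Since $\mathcal E_m(x)=O(\eta)$ and $Q$ does not depend on $\epsilon$, the lemma follows. □

### Proof of Lemma 4.2

The left side is at most

$$I(W,X_{\mathcal P};X_{\mathcal B}\mid X_{\mathcal A})=I(W;X_{\mathcal B}\mid X_{\mathcal A})+I(X_{\mathcal P};X_{\mathcal B}\mid X_{\mathcal A},W).$$

The first term is at most $I(W;X_{\mathcal A\cup\mathcal B})$. Subtracting the known signal shows that the second equals $I(N_{\mathcal P};N_{\mathcal B}\mid N_{\mathcal A})$. By the chain rule, this is at most $\sum_{j=0}^{|\mathcal B|-1}\delta_{k+j}\le|\mathcal B|\delta_k$. □

### Proof of Theorem 4.3

By Theorem 3.1, only the upper bound remains. Put $k=\lceil\epsilon^2\theta^{-2}\rceil$ and $m=\lceil\epsilon\theta^{-2}\rceil$. For each fixed $\epsilon$, ii) gives $\delta_k/\theta^2\to0$. We can therefore let $\epsilon=\epsilon(\theta)$ tend to zero so slowly that

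$$m\theta^2\to0,\qquad k/m\to0,\qquad\delta_k=o(\theta^2).$$

Take any signal set satisfying (2.1). Cover $\{1,\dots,t\}$ by $n=\lceil t/(m-k)\rceil$ consecutive intervals $\mathcal B_\ell$ of length $m-k$, starting at $1$. Let $\mathcal A_\ell$ be the $k$ positions before $\mathcal B_\ell$, and let $v_{w\ell}$ be the restriction of $\boldsymbol s_w$ to $\mathcal A_\ell\cup\mathcal B_\ell$.

The vector $X_{\mathcal A_1}$ is independent of $W$. The chain rule and Lemma 4.2 therefore give

$$I(W;\boldsymbol X)\le\sum_\ell I(W;X_{\mathcal A_\ell\cup\mathcal B_\ell})+nm\delta_k\le\sum_\ell E\,D(P_{\theta v_{W\ell}}\|Q)+nm\delta_k.$$

For every $w$,

$$\sum_\ell\|v_{w\ell}\|^2\le\beta t+nk\le(\beta+k/m)\,nm.$$

Lemma 4.1 and (2.5) now yield

$$I(W;\boldsymbol X)\le nm\Big(\tfrac12\theta^2\kappa(\beta+k/m)+o(\theta^2)\Big),$$

where the remainder does not depend on $t$ or on the signals. Fano's inequality, with $t\to\infty$ at fixed $\theta$, gives

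$$C_\beta(\theta)\le\frac m{m-k}\Big(\tfrac12\theta^2\Big(1+\frac k{\beta m}\Big)\kappa(\beta)+o(\theta^2)\Big).$$

Let $\theta\to0$. □

## Appendix III: Proof of Theorem 5.1

We use two results found in [12]. By Prékopa's theorem, marginals of log-concave functions are log-concave. By the Brascamp–Lieb inequality, if $H-\|y\|^2/2$ is convex, then the law proportional to $e^{-H}$ satisfies

$$\operatorname{Var}F\le E\|\nabla F\|^2.\tag{A7}$$

Suppose that $H$ is also even. Applying (A7) to exponential tilts gives $Ee^{\langle g,y\rangle}\le e^{\|g\|^2/2}$ for real vectors $g$. Treating real and imaginary parts separately, we obtain for complex $g$

$$P\Big(\Big|\sum_lg_ly_l\Big|\ge s\Big)\le4e^{-s^2/(4\|g\|^2)}.\tag{A8}$$

*Step 1: Construction on a cycle.* Let $\tau\le1/2$ be a negative power of two. Define $\lambda$, $a>0$, and $B$ by

$$\lambda=\tau^{-2},\qquad e^{a^2/4}=28\lambda,\qquad B=\lceil e^{a^2/(4\tau)}\rceil.$$

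Note that $e^{a^2/(4\tau)}\ge112$. For $z\in\mathbb C$, put $V(z)=\frac\lambda2\max(|z|-a,0)^2$. This function is convex and even, and its gradient is $\lambda$-Lipschitz.

Fix a power of two $m_0\ge\max(8B,1/\tau)$. Let $L$ be a larger power of two, and index $y\in\mathbb R^L$ modulo $L$. Below, $m$ ranges over the powers of two in $[m_0,L/2]$, $j$ over the cycle, and $b$ over $B+1,\dots,2B$. Define

$$z_{mjb}(y)=\frac1{\sqrt m}\sum_{l=j}^{j+m-1}y_le^{-2\pi\mathrm ibl/m},\qquad H(y)=\frac{\|y\|^2}2+\sum_{m,j,b}\frac{V(z_{mjb}(y))}m.$$

Let $\mu_L$ be the law proportional to $e^{-H}$. It is invariant under cyclic shifts. We claim that

$$\sum_{m,j,b}\frac{|z_{mjb}(y)|^2}m\le7\|y\|^2.\tag{A9}$$

The left side is a circulant quadratic form. Its eigenvalue at frequency $\omega\in(-\pi,\pi]$ is $\sum_mF_m$, where, with $u=m\omega/(2\pi)$,

$$F_m=\sum_b\frac{\sin^2\pi u}{m^2\sin^2(\pi(u-b)/m)}.$$

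Parseval's identity gives $F_m\le1$. The denominator is at least $4\operatorname{dist}(u-b,m\mathbb Z)^2$. Hence $F_m\le\pi|u|/B$ when $|u|\le B/2$, and $F_m\le B/u^2$ when $|u|\ge4B$. At most three dyadic values of $m$ lie between these ranges. Summing geometric series gives $\sum_mF_m\le\pi+3+1/12<7$, as claimed.

Thus $H$ is even, $H-\|y\|^2/2$ is convex, and $\nabla H$ is Lipschitz with constant $\Lambda=1+7\lambda$.

We will compare $\mu_L$ with laws in which some penalties are deleted. Let $G$ be the sum of any collection of the terms $V(z_{mjb})/m$, and let $\mu'$ be proportional to $e^{-H+G}$. Inequality (A8) applies to $\mu'$, so

$$E_{\mu'}V(z_{mjb})\le4\lambda\int_a^\infty(s-a)e^{-s^2/4}\,ds\le8\lambda e^{-a^2/4}\le1.$$

Since $G\ge0$, Jensen's inequality gives

$$D(\mu_L\|\mu')\le-\log E_{\mu'}e^{-G}=\log E_{\mu_L}e^G\le E_{\mu'}G.\tag{A10}$$

*Step 2: The limiting noise.* Write the density of $r$ consecutive coordinates under $\mu_L$ as $e^{-H_r}$. The function $H_r$ is even. By Prékopa's theorem, $H_r-\|y\|^2/2$ is convex. The function $\Lambda\|y\|^2/2-H_r$ is also convex, because integrals of log-convex functions are log-convex. Consequently,

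$$\|y\|^2/2\le H_r(y)-H_r(0)\le\Lambda\|y\|^2/2,$$

and normalization bounds $H_r(0)$ uniformly in $L$.

Along a subsequence, every $H_r$ therefore converges locally uniformly. By dominated convergence, the densities converge in $L^1$ and their differential entropies converge. The limits define a stationary process $N$. They retain both convexity properties, so ib) holds.

By (A7), the average of $n$ distinct shifts of a test function of finitely many samples has variance $O(1/n)$. Hence every positive power of the shift is ergodic.

*Step 3: Efficacy.* Integration by parts, (A8), and (A9) give

$$E_{\mu_L}(\partial_vH)^2=E_{\mu_L}\partial_v^2H\le\|v\|^2+4\lambda e^{-a^2/4}\cdot7\|v\|^2=2\|v\|^2.$$

Here we used that the Hessian of $V$ vanishes on $\{|z|<a\}$ and has norm at most $\lambda$ almost everywhere. Thus $E_{\mu_L}(2\partial_v\psi-\psi^2)\le2\|v\|^2$ for every test function. Passing to the limit gives $\mathcal E_r(v)\le2\|v\|^2$ for all $r$. As in Appendix I, this implies $J\le2$.

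*Step 4: Memory.* Fix $k<r$. Delete all penalties with $m>k$, and all those whose window wraps from position $L$ to position $1$. The resulting law $\mu'$ is a possibly inhomogeneous Markov chain of order at most $k$. By (A10),

$$D(\mu_L\|\mu')\le LB\sum_{m>k}\frac1m+Bk\le\frac{2LB}k+Bk.$$

Expand the divergence by the chain rule. Under $\mu'$, each conditional law depends only on the last $k$ coordinates. The $j$th term is therefore at least $I_{\mu_L}(y_j;y_1^{j-k-1}\mid y_{j-k}^{j-1})$ for $j>r$. Hence

$$D(\mu_L\|\mu')\ge(L-r)\,I_{\mu_L}(y_0;y_{-r}^{-k-1}\mid y_{-k}^{-1}).$$

Let $L\to\infty$, using the convergence of entropies, and then let $r\to\infty$. We obtain $\delta_k\le2B/k$.

*Step 5: Tails.* Fix $m$ and $b$. Write $z_j=z_{mjb}$, and let $\bar z$ be the average of $z_j$ over $0\le j<\tau m$. The coefficient vector of $z_0-\bar z$ has squared norm at most $2\tau$. By (A8),

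$$\mu_L(|z_0-\bar z|>2a)\le4e^{-a^2/(2\tau)}.$$

Put $G=m^{-1}\sum_{0\le j<\tau m}V(z_j)$. If $|\bar z|>2a$, convexity gives $G\ge\tau V(\bar z)\ge a^2/(2\tau)$. By (A10), $E_{\mu_L}e^G\le e$. Markov's inequality and passage to the limit now yield

$$P\big(|z_{m0b}(N)|>4a\big)\le7e^{-a^2/(2\tau)}.$$

Call a block of length $m$ *good* if all $B$ of its noise outputs have modulus at most $4a$. Each block is good with probability at least $1-14e^{-a^2/(4\tau)}\ge7/8$.

*Step 6: Signals.* Let $m$ be the smallest power of two with $m\ge324a^2/(\beta\theta^2)$. For small $\theta$, we have $m_0\le m\le648a^2/(\beta\theta^2)$. On each of $n=\lfloor t/m\rfloor$ consecutive blocks, send one of the $B$ tones

$$\theta s_l=\frac{18a}{\sqrt m}\cos(2\pi bl/m).$$

Send zero in any remaining positions. Then $|s_l|\le\sqrt\beta$, so (2.1) holds.

Tone $b$ adds $9a$ to filter output $b$ and nothing to the other outputs. On a good block, the output of largest modulus therefore identifies the tone. By Step 2, more than $2n/3$ blocks are good with probability tending to one.

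Choose $\lceil B^{n/2}\rceil$ words of $n$ tones independently and uniformly. Decide for a word that agrees with the blockwise decisions in at least $2n/3$ places. A given wrong word does so with probability at most $2^nB^{-2n/3}$. Since $B>64$, the union bound tends to zero. Thus, for all small $\theta$,

$$C_\beta(\theta)\ge\frac{\log B}{2m}\ge\frac{a^2}{8\tau m}\ge\frac{\beta\theta^2}{5184\,\tau}.$$

Choose $\tau\le1/(5184\,\Gamma)$. Since $J\le2$ gives $\kappa(\beta)\le2\beta$, the theorem follows. □
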